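\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\wf}{\omega_\mathrm{f}}

\begin{document}

\title{A Sharp Bandwidth Threshold for Chaos in a DC Bus Model with Virtual Inertia and a Constant Power Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Virtual inertia adds a third state to the averaged model of a droop-controlled converter feeding a constant power load. This is known to change the size of the region of attraction (ROA). We ask whether it can also make the dynamics chaotic, and find a sharp threshold for the model with an ideal source, an ideal load and a lossless line. Let $K$ be the droop gain, $L$ the line inductance and $\wf$ the bandwidth of the inertia filter. If $\wf\ge 4K/L$, there is no chaos for any bus capacitance or any load below the transfer limit. If in addition the operating point is small-signal stable, every current--voltage slice of the ROA is a topological disc and the ROA boundary has dimension two. For every $\wf$ with $K/(3L)\le\wf<4K/L$, there is an interval of capacitances for which, at all sufficiently light loads, the operating point is stable while the ROA boundary carries chaotic motion and has Hausdorff dimension greater than two. We translate the threshold into a design rule.
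\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{droop}-controlled converter that feeds a constant power load (CPL) through an inductor and a capacitor is a planar system. Its large-signal behavior can therefore be read from a phase portrait made of equilibria, limit cycles and saddle separatrices \cite{kwasinski,tahim,konishi}. Virtual inertia, whether implemented by a low-pass filter or by machine emulation, turns the voltage reference into a third state.

In \cite{tu}, Tu, Yu and Lukic reduce the local stability of this third-order model to a single inequality $C>C_0$ on the bus capacitance, and find the filter bandwidth that minimizes $C_0$. They also compute regions of attraction (ROAs) by simulation and display them in the current--voltage plane. Tools for estimating the ROA are reviewed in \cite{marx}, and sufficient conditions for large-signal stability of DC networks are given in \cite{cavanagh,xie}. Such results do not describe the true ROA boundary. The general description in \cite{chiang} assumes that every trajectory on the boundary tends to an equilibrium or a periodic orbit. Chaos is known in AC swing equations \cite{kopell} and in switching models of converters \cite{banerjee}, but the mechanisms there are absent from the averaged DC model.

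This leaves a question that, to our knowledge, has not been asked. Does virtual inertia only deform the planar picture, or can it destroy it? If it can, how much inertia does that take?

In this paper, we show that the dividing line is
\begin{equation}\label{wc}
\omega_\mathrm{c}=4K/L,
\end{equation}
which depends on neither the capacitance nor the load. First, we prove that for $\wf\ge\omega_\mathrm{c}$ the dynamics reduce to a planar flow, and we determine what bounds the ROA. Next, for each $\wf\in[\omega_\mathrm{c}/12,\omega_\mathrm{c})$, we prove that suitable capacitances and light loads give chaos and a fractal ROA boundary, with $C/C_0$ as large as desired. Finally, we observe that chaos also occurs arbitrarily close to the optimal design of \cite{tu} at the power transfer limit. No proof relies on simulation.

The reduction uses Smith's method of indefinite quadratic forms \cite{smith}; see \cite{forni} for its control formulation and \cite{anikushin} for the associated foliations. The chaotic set arises by Shilnikov's spiral mechanism \cite{shilnikov}, in a singular form related to the sliding loops of \cite{novaes} and the ideal-diode circuits of \cite{inaba}. We analyze it by the path-stretching method of \cite{kennedy,papini}. Our contribution is a quadratic form that works at every voltage and load, together with a construction of chaos that starts exactly where this form fails.

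Section~\ref{model} sets up the model, and Section~\ref{analysis} contains the results and proofs. Section~\ref{design} gives the design rule, Section~\ref{examples} applies it to the parameters of \cite{tu}, and Section~\ref{conclusion} concludes.

\section{DC System with Virtual Inertia}\label{model}

The model of \cite{tu} is
\begin{gather*}
\dot v_\mathrm{ref}=\wf(V_\mathrm{n}-v_\mathrm{ref}-Ki),\\
L\,di/dt=v_\mathrm{ref}-v,\qquad C\dot v=i-P/v,
\end{gather*}
where $V_\mathrm{n}$ is the nominal voltage and $P$ is the CPL power. We assume throughout that $0<P<P_\mathrm{max}=V_\mathrm{n}^2/(4K)$. We measure time in units of $L/K$, voltages in units of $V_\mathrm{n}$ and current in units of $V_\mathrm{n}/K$. Writing $u$ for the reference voltage gives
\begin{equation}\label{sys}
\tau u'=1-u-i,\qquad i'=u-v,\qquad cv'=i-p/v,
\end{equation}
with
\begin{equation*}
\tau=\frac{K}{L\wf},\qquad c=\frac{K^2C}{L},\qquad p=\frac{KP}{V_\mathrm{n}^2}<\frac14 .
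\end{equation*}
The threshold \eqref{wc} is $\tau=1/4$. The state $x=(u,i,v)$ lies in $\HH=\{v>0\}$. A solution \emph{collapses} if $v$ reaches zero in finite time.

The equilibria are $e_\pm=(v_\pm,1-v_\pm,v_\pm)$, where $v_\pm=(1\pm\sqrt{1-4p})/2$. Let $-R_\mathrm{e}$ be the incremental resistance of the CPL at $e_+$, and let $g=K/R_\mathrm{e}=p/v_+^2$. By \cite{tu}, $e_+$ is exponentially stable if $C>C_0$, that is, if
\begin{equation}\label{c0}
c>c_0=\tfrac12\Big(g+\sqrt{(1-4\tau)g^2+4\tau^2g}\Big).
\end{equation}
The ROA $\A$ is then the open set of states whose solutions tend to $e_+$ without collapsing. We call \eqref{sys} \emph{chaotic} if it has a compact invariant set in $\HH$ with positive topological entropy. Such a set need not be attracting.

To remove the singularity at $v=0$, take $\delta\in(0,v_-)$ and replace $p/v$, for $v<\delta$, by its tangent line $p/\delta+p(\delta-v)/\delta^2$. We call the result the \emph{continued system}. It is globally Lipschitz on $\mathbb{R}^3$. Its load characteristic is convex and decreasing, so its only equilibria are $e_\pm$.

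\begin{lemma}\label{bounds}
For each $\rho>0$ and all sufficiently small $\delta$, every state with $|x|<\rho$ satisfies one of the following:
\begin{enumerate}
\item[a)] its continued solution is bounded and has $v>\delta$ for all $t\ge0$, and hence solves \eqref{sys};
\item[b)] its continued solution has $v\to-\infty$, and if $x\in\HH$, its solution of \eqref{sys} collapses.
\end{enumerate}
The states of type b) form an open set.
\end{lemma}

\begin{proof}
Along \eqref{sys}, the energy $E=(\tau u^2+i^2+cv^2)/2$ satisfies $E'=u-u^2-p$. With $\phi=\sqrt{1+v^2}$, we also have
\begin{align*}
(\tau ui)'&=i(1-u-i)+\tau u(u-v),\\
(ci\phi)'&\le c|u|(1+v)-cv^2+i^2+p|i|.
\end{align*}
Hence $W=E+\epsilon(\tau ui+ci\phi/2)$ satisfies
\begin{equation*}
W'\le-u^2-\tfrac{\epsilon}{2}(i^2+cv^2)+\epsilon M|u||x|+M(1+|x|),
\end{equation*}
with $M$ independent of $\epsilon\le1$. For small $\epsilon$, the function $W$ grows like $|x|^2$ and $W'<0$ for large $|x|$. Solutions of \eqref{sys} that start in $|x|<\rho$ thus remain in a ball $|x|\le\rho'$, with $\rho'\ge\rho$, as long as they exist. If $p/\delta\ge\rho'+1$, any of them that reaches $v\le\delta$ has $cv'\le-1$ from then on, and collapses.

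Now let a continued solution start with $|u|,|i|\le\rho'$ and $v\le\delta$. The first two equations form a stable linear system with input $v$. While $v$ decreases, this gives $|i|\le M_1(2+\rho'+\delta-v)$, where $M_1$ depends only on $\tau$. For small $\delta$,
\begin{equation*}
cv'\le M_1(2+\rho')-\frac p\delta+\Big(M_1-\frac{p}{\delta^2}\Big)(\delta-v)\le-1 .
\end{equation*}
So $v$ keeps decreasing, to $-\infty$. This proves the alternative. Type b) is equivalent to the open condition that $v<\delta$ at some time.
\end{proof}

\section{Large-Signal Stability Analysis}\label{analysis}

\subsection{Planar Behavior at and above the Threshold}

Let $\Delta=(\Delta u,\Delta i,\Delta v)$ be the difference of two continued solutions. Then
\begin{gather*}
\tau\Delta u'=-\Delta u-\Delta i,\qquad \Delta i'=\Delta u-\Delta v,\\
c\Delta v'=\Delta i+q(t)\Delta v,\qquad 0\le q(t)\le p/\delta^2 .
\end{gather*}
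Consider the virtual energy of this difference \emph{minus} its physical energy,
\begin{equation*}
Q=\tau\Delta u^2-\Delta i^2-c\Delta v^2 .
\end{equation*}
Differentiation gives
\begin{align}
Q'+\frac{Q}{\tau}={}&-(\Delta u+2\Delta i)^2-\Big(\frac1\tau-4\Big)\Delta i^2\nonumber\\
&-\Big(\frac c\tau+2q\Big)\Delta v^2 .\label{identity}
\end{align}
The CPL enters with a favorable sign. For $\tau\le1/4$ the right side is nonpositive, whatever the capacitance and the load.

\begin{theorem}\label{planar}
Let $\wf\ge4K/L$, $C>0$ and $0<P<P_\mathrm{max}$.
\begin{enumerate}
\item The system is not chaotic. Every solution that does not collapse is bounded for $t\ge0$, and its limit set is a periodic orbit or consists of equilibria and orbits connecting them.
\item If $C>C_0$, every slice $\A\cap\{u=\zeta\}$, $\zeta\in\mathbb{R}$, is homeomorphic to an open disc.
\item If $C>C_0$, either all solutions on $\partial\A$ tend to $e_-$, or all of them tend to one periodic orbit. In both cases $\partial\A$ has Hausdorff dimension two.
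\end{enumerate}
\end{theorem}

Let $\Phi_t$ be the flow of the continued system. We write $x\sim y$ if
\begin{equation*}
\int_0^\infty e^{t/\tau}|\Phi_tx-\Phi_ty|^2\,dt<\infty .
\end{equation*}
This is an equivalence relation preserved by the flow. Its classes correspond to the vertical leaves of \cite{anikushin}. We prove what we need about them directly.

\begin{lemma}\label{leaves}
Let $\tau\le1/4$.
\begin{enumerate}
\item[a)] The relation $\sim$ is closed. Equivalent solutions approach each other exponentially and satisfy $|\Delta|\le m|\Delta u|$, with $m$ independent of $\delta$.
\item[b)] The class of $x$ meets each plane $u=\zeta$ in exactly one point $\pi_\zeta x$, which depends continuously on $(x,\zeta)$.
\item[c)] Distinct states whose solutions are bounded for $t\le0$ are not equivalent.
\end{enumerate}
\end{lemma}

\begin{proof}
We first make \eqref{identity} strict. Since $q$ is bounded,
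\begin{align*}
\Big(\frac d{dt}+\frac1\tau\Big)(c\Delta i\Delta v)&=\Delta i^2+O(|\Delta v||\Delta|)\\
&\ge\tfrac12\Delta i^2-M\big[(\Delta u+2\Delta i)^2+\Delta v^2\big]
\end{align*}
for some $M$. So for small $\epsilon>0$, the form $Q_\epsilon=Q-\epsilon c\Delta i\Delta v$ satisfies
\begin{equation}\label{strict}
\big(e^{t/\tau}Q_\epsilon\big)'\le-\epsilon_1e^{t/\tau}|\Delta|^2,\qquad\epsilon_1>0 .
\end{equation}
Also, for small $\epsilon$, $Q_\epsilon\ge0$ implies $\Delta i^2+c\Delta v^2\le2\tau\Delta u^2$, and so $|\Delta|\le m|\Delta u|$ with $m=m(\tau,c)$.

a) If $Q_\epsilon\ge0$ for all $t\ge0$, integrating \eqref{strict} gives $x\sim y$. Conversely, if $x\sim y$, then $e^{t/(2\tau)}\Delta$ and its derivative are square integrable, so $e^{t/(2\tau)}\Delta\to0$. The nonincreasing function $e^{t/\tau}Q_\epsilon$ then tends to zero and is nonnegative. Thus $x\sim y$ is equivalent to the closed condition that $Q_\epsilon\ge0$ for all $t\ge0$, and a) follows.

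b) Uniqueness follows from a). For $T>0$, let $\ell$ be the line through $\Phi_Tx$ parallel to the $u$-axis. By \eqref{strict}, any two solutions that end on $\ell$ at time $T$ have $Q_\epsilon\ge0$ on $[0,T]$. Hence every chord of the curve $\Phi_{-T}\ell$ satisfies $|\Delta|\le m|\Delta u|$. Both ends of this curve go to infinity, so $u$ is monotone along it and takes every real value. Let $y_T$ be its point with $u=\zeta$. The points $y_T$ are bounded, and any limit point as $T\to\infty$ is equivalent to $x$. The map $(x,\zeta)\mapsto\pi_\zeta x$ is locally bounded and has a closed graph, so it is continuous.

c) For such states $e^{t/\tau}Q_\epsilon\to0$ as $t\to-\infty$. By \eqref{strict}, $Q_\epsilon<0$ at $t=0$.
\end{proof}

We use Poincar\'e--Bendixson theory for continuous planar flows with finitely many fixed points \cite{hajek}. Every other point lies on a transversal arc, which an orbit crosses in monotone order. The limit set of a bounded forward orbit is a periodic orbit or consists of fixed points and orbits connecting them. Every periodic orbit encloses a fixed point.

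\begin{proof}[Proof of Theorem~\ref{planar}]
Let $\pi=\pi_{v_-}$. Then $\Psi_t=\pi\Phi_t$ is a continuous flow on the plane $u=v_-$, and $\pi\Phi_t=\Psi_t\pi$.

Suppose $\Psi_Ty=y$ with $T>0$. Then $y\sim\Phi_Ty$, so $\Phi_{nT}y$ is a Cauchy sequence. Its limit $x_0\sim y$ satisfies $\Phi_Tx_0=x_0$. If $y$ is a fixed point, Lemma~\ref{leaves}c) shows that $x_0$ is an equilibrium. So the fixed points of $\Psi$ are $\pi e_+$ and $e_-$, and its periodic orbits are images of periodic orbits of $\Phi$.

Below, $\rho$ is taken large enough to include the states under discussion, and $\delta$ is chosen by Lemma~\ref{bounds}.

1) By Lemma~\ref{leaves}c), $\pi$ conjugates the flow on any compact invariant set to a restriction of $\Psi$. A solution that does not collapse is bounded by Lemma~\ref{bounds}, and $\pi$ maps its limit set onto a limit set of $\Psi$. This gives the stated alternatives. In particular, every recurrent point is an equilibrium or periodic. By Poincar\'e recurrence and the variational principle, every compact invariant set has zero entropy.

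2) The basin $\A_\delta$ of $e_+$ for $\Phi$ is a union of classes, and it coincides with $\A$ in the ball $|x|<\rho$. For $x\in\A$, the bound in Lemma~\ref{leaves}a) lets us choose $\rho>|\pi_\zeta x|$ before choosing $\delta$. So $\pi_\zeta x\in\A$, and this point is the same for all small $\delta$. Therefore $x\mapsto(\pi_\zeta x,u)$ is a homeomorphism from $\A$ onto $(\A\cap\{u=\zeta\})\times\mathbb{R}$.

The flow moves every compact subset of $\A$ into a small ball around $e_+$, so $\A$ is connected and simply connected. The same then holds for the slice. Being a nonempty open planar set, the slice is a disc.

3) The planar set $D=\pi\A_\delta$ is open, connected and invariant, and $\A_\delta=\pi^{-1}D$. Let $x\in\partial\A$. It is of type a) in Lemma~\ref{bounds}, since type b) is open. So $y=\pi x$ lies in $\partial D$ and has a bounded forward orbit. If the limit set of $y$ contains only fixed points, it equals $\{e_-\}$, and $\Phi_tx\to e_-$.

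Otherwise the limit set contains a point $z\in\partial D$ that is not fixed. We claim that $y$ is periodic. If it is not, its orbit crosses a transversal through $z$ at distinct points $y_1,y_2,\dots$ tending monotonically to $z$. Let $\Theta_n$ be the Jordan curve formed by the orbit from $y_n$ to $y_{n+1}$ and the transversal segment between them. One side $U_n$ of $\Theta_n$ is forward invariant and contains $y_{n+2}$. It therefore contains points of $D$, and hence $\pi e_+$.

For $n\ge2$, a fixed small disc around $y_1$ misses $\Theta_n$ and lies on its other side. Join a point of $D$ in this disc to $\pi e_+$ by a path in $D$. The path crosses every $\Theta_n$, $n\ge2$, but misses the orbit of $y$. So it meets all the transversal segments, and hence contains $z$. This contradicts $z\notin D$.

Thus $x$ is equivalent to a point of a periodic orbit $\gamma\subset\partial\A$. We show that $\pi\gamma$ does not enclose $e_-$. Start a continued solution on the ray $u=v_-$, $i=1-v_-$, $v<v_-$, and put $w=v_--v$. Then $i-(1-v_-)=Y*w$, where $Y$ has Laplace transform
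\begin{equation*}
\frac{1+\tau s}{\tau s^2+s+1}=\frac1{s+r_1}+\frac{r_1}{(s+r_1)(s+r_2)} .
\end{equation*}
Since $\tau\le1/4$, the numbers $r_1,r_2$ are real and positive. So $Y\ge0$ and $\int_0^\infty Y=1$. As long as $w$ increases, $Y*w\le w$, and convexity of the load gives
\begin{equation*}
cw'\ge(p/v_-^2-1)w=(v_+/v_--1)w>0 .
\end{equation*}
Hence $w\to\infty$. The ray therefore misses $\pi\gamma$, and $e_-$ lies outside $\pi\gamma$.

It follows that $\pi\gamma$ encloses $\pi e_+$, and with it the connected set $D$. In particular $e_-\notin\partial D$. Two such periodic orbits would be nested, and the outer one could not lie in $\partial D$. Since any two points of $\partial\A$ can be treated with the same $\delta$, the dichotomy follows.

In the first case, $\partial\A$ lies in countably many smooth images of a local center-stable manifold of $e_-$. That manifold has dimension at most two, because the characteristic polynomial at $e_-$ has negative constant term $(1-v_+/v_-)/(\tau c)$ and so has a positive root. In the second case, each bounded part of $\partial\A$ lies in the set swept out under $\Phi$ by one class, which is a Lipschitz curve. In both cases $\dim\partial\A\le2$. The reverse inequality holds because $\partial\A$ separates two nonempty open subsets of $\mathbb{R}^3$.
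\end{proof}

\subsection{Chaos below the Threshold}

\begin{theorem}\label{chaos}
Let $K/(3L)\le\wf<4K/L$. There are a nonempty open interval of capacitances and a power $P_0>0$ such that, for $C$ in this interval and $0<P<P_0$:
\begin{enumerate}
\item $C>C_0$, and $C/C_0\to\infty$ as $P\to0$;
\item $\partial\A$ contains a compact invariant set with positive topological entropy;
\item $\partial\A$ has Hausdorff dimension greater than two.
\end{enumerate}
\end{theorem}

The hypothesis is $1/4<\tau\le3$, which we assume in this subsection. At light load, the motion is assembled from two linear systems. The \emph{no-load system} is \eqref{sys} with $p=0$, considered on all of $\mathbb{R}^3$. Its equilibrium is $(1,0,1)$, and its characteristic polynomial
\begin{equation*}
d(s)=\tau cs^3+cs^2+(c+\tau)s+1
\end{equation*}
is Hurwitz. The \emph{short-circuit system} is
\begin{equation}\label{short}
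\tau u'=1-u-i,\qquad i'=u,\qquad v=0 .
\end{equation}
Its equilibrium $x_\mathrm{sc}=(0,1,0)$ is a focus exactly when $\tau>1/4$. We first build a loop that leaves $x_\mathrm{sc}$ along the no-load system and returns along \eqref{short}.

\begin{lemma}\label{graze}
There is $c_*>0$ such that, for $c=c_*$, the no-load solution from $x_\mathrm{sc}$ has $v>0$ at all positive times except one. At that time $T$ its state is $(u_*,0,0)$, with
\begin{equation}\label{ustar}
u_*>0,\qquad \tau u_*^2<2\tau u_*+1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $S$ be the open set of $c>0$ for which $v(t)<0$ at some $t>0$. As $c\to0$, rescaling the equations shows that $\sqrt c\,v(\sqrt c\,\theta)\to\sin\theta$. So $S$ is nonempty.

The function $V=\tau(u-1)^2+i^2+c(v-1)^2$ starts at $\tau+1+c$ and satisfies $V'=-2(u-1)^2$. As $c\to\infty$, the solution tends to the constant $x_\mathrm{sc}$, uniformly on $[0,\tau+1]$. For large $c$ we thus have $i>0$ on this interval, and $V(\tau+1)<c$. These two facts give $v>0$ for all $t>0$, so $S$ is bounded.

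Take $c_*=\sup S$. Then $v\ge0$ for $t\ge0$. There is a zero $T>0$: otherwise, since $v'(0)>0$ and $v\to1$, positivity would persist for all nearby $c$. At $T$ we have $i=cv'=0$ and $u_*=cv''\ge0$. If $u_*=0$, then $cv'''=1/\tau$ and $v$ changes sign. So $u_*>0$. The second inequality in \eqref{ustar} is $V(T)<V(0)$.

It remains to show that $T$ is unique. Two positive zeros, together with $t=0$, would give five zeros counted with multiplicity. If $d$ has only real roots, $v$ is a real exponential polynomial of order four and has at most three zeros.

Suppose instead that the roots are $-r$ and $-\sigma\pm j\nu$. The Laplace transform of $v$ is $(\tau s^2+s+1)/(s\,d(s))$. Hence $v=f_1+f_2$, where $f_2$ is a damped sinusoid of frequency $\nu$ and
\begin{equation*}
f_1(t)=1-\frac{\tau r^2-r+1}{r\,d'(-r)}\,e^{-rt}.
\end{equation*}
Because $\tau>1/4$ and $d'(-r)>0$, the function $f_1$ is strictly increasing. Let $T$ be any positive zero. If $f_2(T)\le0$, then $f_2(T-2\pi/\nu)\le f_2(T)$, so $v(T-2\pi/\nu)<0$. If $f_2(T)>0$, then both $f_1$ and $f_2$ are negative at $T-\pi/\nu$. Either way $T<2\pi/\nu$.

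By Rolle's theorem, five zeros of $v$ in $[0,2\pi/\nu)$ would give three zeros there of the damped sinusoid $v''+rv'$. This forces $f_2\equiv0$, which is impossible because $f_1$ has only one zero.
\end{proof}

\begin{lemma}\label{slide}
For all $a$ near $u_*$, the solution of \eqref{short} from $(u,i)=(a,0)$ has $i>0$ for all $t>0$.
\end{lemma}

\begin{proof}
Put $k=(4\tau-1)^{-1/2}$ and $\theta=t/(2\tau k)$. Then
\begin{equation*}
i-1=e^{-k\theta}\big[k(2\tau a-1)\sin\theta-\cos\theta\big].
\end{equation*}
At each extremum, $(i-1)^2=(1-a+\tau a^2)e^{-2k\theta}$. The current rises first. Its first maximum comes an angle $\operatorname{arccot}k$ after it crosses $1$, and its first minimum, which is the lowest, comes an angle $\pi$ later. It is therefore enough to check that
\begin{equation}\label{check}
1-u_*+\tau u_*^2<\exp\big(2k(\pi+\operatorname{arccot}k)\big).
\end{equation}
By \eqref{ustar}, the left side is less than $2+(2\tau-1)u_*$, and $u_*<2+1/(2\tau)$. So the left side is less than $\max\{2,4\tau+1\}\le13$. The right side increases with $k$. Since $k\ge11^{-1/2}>0.3$, it exceeds $e^{2.65}>14$.
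\end{proof}

The next lemma transfers this loop to $p>0$. It says that in reverse time a light CPL acts like an ideal diode.

\begin{lemma}\label{diode}
Let $\hat x(t)$, $-t_1\le t\le0$, be a continuous path made of finitely many no-load arcs with $\hat v\ge0$ and short-circuit arcs with $\hat\imath\ge0$. If $\hat x(0)\in\HH$, the solution of \eqref{sys} with $x(0)=\hat x(0)$ exists on $[-t_1,0]$, and
\begin{equation*}
\|x(t)-\hat x(t)\|^2\le p\tau\big(e^{2|t|/\tau}-1\big),
\end{equation*}
where $\|x\|^2=\tau u^2+i^2+cv^2$.
\end{lemma}

\begin{proof}
On both kinds of arc, $c\hat v'=\hat\imath-\mu$ with $\mu\ge0$ and $\mu\hat v=0$. Hence
\begin{equation*}
(v-\hat v)(p/v-\mu)=p-v\mu-p\hat v/v\le p .
\end{equation*}
This gives $\frac12(\|x-\hat x\|^2)'\ge-(u-\hat u)^2-p$, and Gronwall's inequality in reverse time gives the bound. The solution cannot reach $v=0$ in reverse time, because $v'<0$ when $v$ is small and $i$ is bounded.
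\end{proof}

\begin{proof}[Proof of Theorem~\ref{chaos}]
Part 1) follows from \eqref{c0}, since $g\to0$ as $p\to0$. We prove the other parts in five steps, starting with $c=c_*$.

\textit{Step 1: Coordinates.} Let $X(a,b,s)$ be the state reached from $(a,0,b)$ by following the no-load system backward for time $s$. The arc of Lemma~\ref{graze} is simple and crosses $i=0$ transversally at time $T$. So $X$ is a coordinate system on a neighborhood of $\{(u_*,0)\}\times[0,T]$.

Let $h(t)$ be the no-load voltage response to a unit current impulse into the bus. Since $h(0)=1/c$, we can fix $s_0\in(0,T/2)$ with $h>0$ on $[0,s_0]$. We identify $(a,b)$ with the state $X(a,b,s_0)$.

Choose $\eta>0$ small and put $I=[u_*-2\eta,u_*+2\eta]$. The minimum of $v$ at $T$ is nondegenerate, and $v$ has no other positive zero. Hence the following hold for $a\in I$ and $|b|\le\eta$.
\begin{enumerate}
\item[(i)] The backward no-load solution from $X(a,b,s_0)$ stays in $\HH$ until it meets $v=0$ transversally, with $s$ near $T$. The meeting point $G(a,b)$ defines a local diffeomorphism into that plane.
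\item[(ii)] $X(a,0,s)\in\HH$ for $0<s\le2s_0$.
\item[(iii)] On the forward no-load solution from $X(a,b,s_0)$, the minimum of $v$ is $b$.
\end{enumerate}
We also take $\eta$ so small that Lemma~\ref{slide} holds on $I$. Note that $G(u_*,0)=x_\mathrm{sc}$.

\textit{Step 2: The spiral.} On the plane $v=0$, choose a real-affine complex coordinate $w$, vanishing at $x_\mathrm{sc}$, in which the flow of \eqref{short} is $w\mapsto e^{(-k+j)\theta}w$. Its nonconstant orbits are the level sets of
\begin{equation*}
\chi=\arg w+k^{-1}\log|w|\pmod{2\pi}.
\end{equation*}
The segment $\{(a,0,0):a\in I\}$ is transversal to this flow. So a continuous branch $\chi_0(a)$ of $\chi$ on the segment is strictly monotone.

As $a\downarrow u_*$, we have $w(G(a,0))=(a-u_*)(w_1+o(1))$ with $w_1\ne0$. A continuous branch of $\chi(G(a,0))$ therefore tends to $-\infty$, and it sweeps through $\chi_0(I)$ modulo $2\pi$ infinitely often. Consequently there are disjoint compact intervals $J_1,J_2\subset(u_*,u_*+\eta)$, as close to $u_*$ as we wish, and integers $n_1,n_2$ with the following property. The function
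\begin{equation*}
\psi(a,b)=\chi_0^{-1}\big(\chi(G(a,b))+2\pi n_l\big),\qquad a\in J_l,
\end{equation*}
maps $J_l\times\{0\}$ onto $[u_*-\frac32\eta,u_*+\frac32\eta]$ and sends the two endpoints to the two endpoints.

Fix a small $\beta\in(0,\eta)$ and set
\begin{equation*}
N=[u_*-\eta,u_*+\eta]\times[-\beta,\beta],\quad R_l=J_l\times[-\beta,\beta].
\end{equation*}
Then $\psi$ is continuous on $R_l$, with values in the interior of $I$. It is less than $u_*-\eta$ on one vertical side of $R_l$ and greater than $u_*+\eta$ on the other. Since $|w(G)|$ is small on $R_l$, the solution of \eqref{short} from $(\psi(a,b),0,0)$ reaches $G(a,b)$ after a positive time, which is continuous in $(a,b)$.

We now keep $s_0$, $\eta$, $J_l$ and $\beta$ fixed. The properties in the last paragraph, properties (i)--(iii) and the positivity of $h$ all persist for $c$ near $c_*$. The estimates below are uniform for such $c$. This gives the interval of capacitances.

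\textit{Step 3: The return map.} From $(a,b)\in R_l$, go backward along the no-load system to $G(a,b)$. Continue backward along \eqref{short} to $(\psi,0,0)$, and then along $X(\psi,0,s)$ for $0\le s\le2s_0$. By (i), (ii) and Lemma~\ref{slide}, this path meets the hypotheses of Lemma~\ref{diode}. Its duration is bounded independently of $p$. It meets the section $X(I\times[-\beta,\beta]\times\{s_0\})$ only at its start and at $X(\psi,0,s_0)$.

Near that section, the reversed vector field of \eqref{sys} is $\partial_s+O(p)$. For small $p$, the backward first-return map $\Gamma$ of \eqref{sys} is therefore defined on $R_1\cup R_2$ and is a diffeomorphism onto its image. By Lemma~\ref{diode},
\begin{equation*}
\Gamma(a,b)=(\psi(a,b),0)+O(\sqrt p).
\end{equation*}
So $\Gamma(R_l)$ lies in the strip $|b|<\beta$, and the two vertical sides of $R_l$ are mapped outside $N$, on opposite sides of it. The map $f=\Gamma^{-1}$ follows \eqref{sys} forward in time.

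\textit{Step 4: The two edges of $N$.} On the top edge $b=\beta$, the no-load solution has $v\ge\beta$ for all $t\ge0$, by (iii). While the true voltage is at least $\beta/2$, the load current is at most $2p/\beta$. Since $d$ is Hurwitz, the two solutions differ by $O(p)$ uniformly in time. For small $p$, the true voltage thus never falls below $\beta/2$. There $p/v$ has Lipschitz constant $4p/\beta^2$, so a strict quadratic Lyapunov function of the no-load system, centered at $e_+$, proves convergence. The top edge lies in $\A$.

On the bottom edge, the true voltage equals the no-load voltage minus $h*(p/v)$. The latter term is nonnegative on $[0,s_0]$, and the no-load voltage is $-\beta$ at time $s_0$. So every state on the bottom edge collapses.

\textit{Step 5: Entropy and dimension.} Call an arc in $N$ \emph{vertical} if it joins the bottom edge to the top edge. We claim that, for each $l$, every vertical arc $\lambda$ has a subarc that $f$ maps onto a vertical arc in $R_l$.

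Indeed, $\Gamma$ maps any path in $R_l$ that joins its vertical sides to a path that crosses $N$ horizontally, and so meets $\lambda$. A compact subset of a rectangle that meets every left-to-right path contains a continuum joining the bottom to the top \cite{papini}. Apply this to $R_l\cap\Gamma^{-1}(\lambda)$. The image of the continuum under $\Gamma$ is a subarc of $\lambda$, and trimming it proves the claim.

Let $\lambda$ be a vertical line segment across $N$, and let $\xi\in\{1,2\}^{\mathbb{N}}$. Repeated use of the claim gives nested segments $\lambda_n\subset\lambda$ such that $f^n(\lambda_n)$ is a vertical arc in $R_{\xi_n}$. By Step 4, one end of $\lambda_n$ lies in $\A$ and the other collapses. So each $\lambda_n$ meets $\partial\A$. By compactness there is a point
\begin{equation}\label{itinerary}
z_\xi\in\lambda\cap\partial\A,\qquad f^n(z_\xi)\in R_{\xi_n}\ \text{ for all } n\ge1 .
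\end{equation}

Let $\Omega$ be the compact set of points of $\partial\A$ whose $f$-orbit is defined and stays in $R_1\cup R_2$ in both time directions. Taking limits of forward images of the points \eqref{itinerary} shows that every two-sided sequence is the itinerary of a point of $\Omega$. Hence $f|_\Omega$ has the full two-shift as a factor, and its entropy is at least $\log2$. The return times are bounded, so the solutions through $\Omega$ form a compact invariant set of positive entropy. This proves 2).

Let $\Lambda>2$ be a Lipschitz constant for $f$ on $\Gamma(R_1\cup R_2)$, and let $d_0$ be the distance between $R_1$ and $R_2$. If $|z_\xi-z_{\xi'}|<d_0\Lambda^{-n}$, then $\xi$ and $\xi'$ agree in their first $n$ places. Put $\kappa=\log2/\log\Lambda$. The sequences whose points $z_\xi$ lie in a set of diameter $r>0$ are then contained in a cylinder of coin-tossing measure at most $2(r/d_0)^\kappa$. Summing over any cover shows that $\lambda\cap\partial\A$ has $\kappa$-dimensional Hausdorff measure at least $d_0^\kappa/2$.

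Take flow-box coordinates $(a,b,t)$ for \eqref{sys} around $N$. Since $\partial\A$ is invariant, the same bound holds on every segment parallel to the $b$-axis. The slicing inequality \cite[Theorem~7.7]{mattila} bounds the integral of these measures over $(a,t)$ by a constant times the $(2+\kappa)$-dimensional measure of $\partial\A$. Hence $\dim\partial\A\ge2+\kappa$, which proves 3).
\end{proof}

\subsection{Interpretation of the Threshold}

\textbf{Exact criterion}: Let $\wf\ge K/(3L)$. By Theorems~\ref{planar} and~\ref{chaos}, the model is free of chaos for all $C>0$ and $0<P<P_\mathrm{max}$ if and only if $\wf\ge4K/L$. The restriction includes every bandwidth $\wf\ge R_\mathrm{e}/L$, which is the range in which inertia does not raise $C_0$ above its value under plain droop \cite{tu}.

\textbf{Physical meaning}: At $\wf=\omega_\mathrm{c}$, the short-circuit system \eqref{short} is critically damped. In the range above, chaos is thus possible exactly when the current of the ideal source would ring into a shorted bus.

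\textbf{Optimal and maximum inertia}: The bandwidths singled out in \cite{tu} are $\omega_\mathrm{f,opt}=2R_\mathrm{e}/L$ and $\omega_\mathrm{f,max}=R_\mathrm{e}/L$. Since $P/P_\mathrm{max}=4g/(1+g)^2$,
\begin{align*}
\omega_\mathrm{f,opt}\ge\omega_\mathrm{c}&\iff P\le\tfrac89P_\mathrm{max},\\
\omega_\mathrm{f,max}\ge\omega_\mathrm{c}&\iff P\le\tfrac{16}{25}P_\mathrm{max}.
\end{align*}

\textbf{Heavy load}: Chaos is not confined to light loads. As $P\to P_\mathrm{max}$, the optimal bandwidth and its boundary capacitance $C_0$ tend to $2K/L$ and $L/(2K^2)$. At this point all three eigenvalues vanish, and a known bifurcation theorem applies.

\begin{proposition}\label{triple}
Every neighborhood of $(P,\wf,C)=(P_\mathrm{max},\,2K/L,\,L/(2K^2))$ contains parameters for which the system is chaotic.
\end{proposition}

\begin{proof}
Eliminating $u$ and $i$ from \eqref{sys} and setting $y=v-\sqrt p$ gives
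\begin{align*}
\tau cy'''={}&(1-2\sqrt p)+(1-c-\tau)y'+(\tau-c)y''\\
&-p^{-1/2}\big(y^2+2yy'+2\tau yy''+2\tau y'^2\big)+\cdots,
\end{align*}
where the omitted terms are at least cubic in $(y,y',y'')$. The first three coefficients vanish at $(p,\tau,c)=(\frac14,\frac12,\frac12)$ and form local coordinates on the parameter space. The coefficients of $y^2$ and $yy'$ are nonzero. The family is therefore a generic unfolding of the nilpotent singularity of codimension three in $\mathbb{R}^3$. Every such unfolding has Shilnikov homoclinic orbits at parameters arbitrarily close to the singular one \cite{ibanez}, \cite[Theorem~A]{barrientos}. These orbits are accompanied by horseshoes \cite{shilnikov}.
\end{proof}

Unlike Theorem~\ref{chaos}, Proposition~\ref{triple} does not assert that $e_+$ is stable.

\section{Design Guideline}\label{design}

The procedure of \cite{tu} needs one extra constraint to guarantee planar behavior.

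\textit{Step 1}: Find $K$, $L$, and the value of $R_\mathrm{e}$ at rated power. If $L$ is uncertain, use its smallest value in \eqref{wc} and check Step 3 over its whole range.

\textit{Step 2}: Choose $\wf\ge4K/L$. Since $C_0$ decreases with $\wf$ up to $\omega_\mathrm{f,opt}$ and increases afterwards \cite{tu}, the admissible choice that needs the least capacitance is
\begin{equation*}
\wf=\max\{2R_\mathrm{e},\,4K\}/L .
\end{equation*}

\textit{Step 3}: Choose $C>C_0$ at rated power, with a margin. At $\wf=4K/L$, \eqref{c0} becomes
\begin{equation}\label{cc}
C_0=\frac{L}{2KR_\mathrm{e}}\Big(1+\frac12\sqrt{R_\mathrm{e}/K}\Big).
\end{equation}

For $\tau\le1/4$, the right side of \eqref{c0} increases with $g$, and hence with $P$. All three conclusions of Theorem~\ref{planar} then hold at every positive load up to the rated one. They concern the structure of the ROA. Its size must still be checked.

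\section{Application to a Published Design}\label{examples}

The single-converter system of \cite{tu} has $V_\mathrm{n}=200$~V, $K=0.2~\Omega$, $L=1$~mH and $P=46$~kW. Thus $\omega_\mathrm{c}=800$~rad/s, and Theorem~\ref{chaos} applies down to about $67$~rad/s. Among the bandwidths studied there, $2000$~rad/s is covered by Theorem~\ref{planar}, while $715$, $357$ and $125$~rad/s lie in the range of Theorem~\ref{chaos}.

The optimal value, $715$~rad/s, is only slightly below the threshold. By \eqref{cc}, raising it to $800$~rad/s increases $C_0$ from $11.63$~mF to $11.66$~mF. Here the guarantee costs about $0.3\%$ in capacitance.

We do not claim that the tested system, with $C=14$~mF, is chaotic. For $\wf=715$~rad/s, a numerical evaluation puts the capacitance of Lemma~\ref{graze} near $4.3$~mF. Moreover, the trajectories in Theorem~\ref{chaos} pass close to a short circuit, where current limits and undervoltage protection would alter the model. The proof also gives no useful lower bound on the excess dimension $\kappa$. The role of Theorem~\ref{chaos} is to show that the constant $4$ in Theorem~\ref{planar} cannot be lowered, and that no fixed margin $C/C_0$ can replace the bandwidth condition.

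\section{Conclusion}\label{conclusion}

In the ideal third-order model of a DC bus with a CPL, virtual inertia preserves planar large-signal behavior whenever $\wf\ge4K/L$. The ROA boundary of a small-signal stable operating point is then governed by the low-voltage equilibrium or by one periodic orbit. For each smaller bandwidth down to $K/(3L)$, suitable capacitances and light loads make that boundary chaotic and fractal, even with an arbitrarily large margin $C/C_0$.

The restriction $\wf\ge K/(3L)$ is used only in \eqref{check}. Whether chaos occurs for every still smaller bandwidth remains open.

\end{document}
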